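# How far is the Intercessor Representation from a Successor Representation?

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear filtering slow feature analysis (LFSFA), applied to the trajectory of a Markov chain, diagonalizes the average of the successor representation (SR) and its time reversal. This average is known as an intercessor representation (IR). This work asks how well it can be imitated by the SR of *any* reversible chain. The smallest factor within which the LFSFA objective can always be reproduced is shown to be $(1+o(1))\sqrt{2/(1-\gamma)}$ as the discount factor $\gamma$ tends to $1$, and an explicit chain attains it. For $n$ states the factor is of order $\min\{n,(1-\gamma)^{-1/2}\}$, whereas the usual additive reversibilization can lose the square of this. Distances between states can be reproduced far more accurately. In particular, the commute times of every irreducible chain are within a factor $O(\log^2 n)$ of those of a reversible chain.

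## 1 Introduction

Spectral methods for representation learning are best understood on undirected graphs, where they produce smooth functions ordered by frequency. The behaviour of an agent, however, usually has a direction. It is therefore common to symmetrize its statistics and to read the result as though it came from an undirected graph. This paper measures the error of that reading for two closely related methods.

Slow feature analysis (SFA) extracts temporally coherent signals from a time series (Wiskott & Sejnowski, 2002). Its linear filtering variant, LFSFA, maximizes a discounted sum of time-lagged correlations (Blaschke et al., 2006). The successor representation (SR) describes each state of a Markov chain by discounted future occupancies (Dayan, 1993), and is used to model place- and grid-cells (Stachenfeld et al., 2017).

Seabrook and Wiskott (2024) showed that on a one-hot trajectory LFSFA finds the eigenvectors of $M_{\rm add}$, the average of the SR matrix and its time reversal, which they call an intercessor representation (IR). They left open whether $M_{\rm add}$ is itself the SR of a reversible chain. That question has a short answer, given in Section 4.1: not always. The question studied here is the quantitative one behind it. If the reversible chain can be chosen freely, how close to $M_{\rm add}$ can its SR be?

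Section 2 introduces SR and IR. Section 3 uses LFSFA to define two measures of agreement, one for the objective and one for distances between states. Section 4 determines the worst case of the first and bounds the second. Section 5 relates these results to earlier work. Proofs are in the appendices.

## 2 Successor and Intercessor Representations

### 2.1 Definitions

Let $P$ be an irreducible transition matrix on $n\ge2$ states, with stationary distribution $\pi$ and $\Pi=\operatorname{diag}(\pi)$. Functions on the states carry the inner product $\langle f,g\rangle=\sum_i\pi_if_ig_i$, with norm $\|f\|$ and mean $\bar f=\langle f,\mathbf 1\rangle$. The indicator of state $i$ is $e_i$.

The adjoint $A^*=\Pi^{-1}A^T\Pi$ is the time reversal of $A$, and $A_{\rm add}=(A+A^*)/2$. The order $\preceq$ on self-adjoint matrices refers to this inner product. A transition matrix $Q$ is called *reversible* if $Q^*=Q$, so that it shares the stationary distribution $\pi$.

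For $\gamma\in(0,1)$, set
$$\varepsilon=1-\gamma,\qquad L=I-\gamma P,\qquad M=L^{-1},\qquad K=\min\{n,\varepsilon^{-1/2}\}.$$
Then $M$ is the SR matrix and $M_{\rm add}=\sum_{k\ge0}\gamma^k(P^k)_{\rm add}$ is the IR matrix.

Discounting can also be expressed through the *restart chain* $\tilde P=\gamma P+\varepsilon\mathbf 1\pi^T$. Writing $\tilde L=I-\tilde P$, one has
$$\tilde Lg=L(g-\bar g),\qquad M\tilde Lg=\tilde LMg=g-\bar g.\tag{1}$$
The mean time for $\tilde P$ to reach $j$ from $i$ is denoted $T(i,j)$, with $T(i,i)=0$.

### 2.2 Graph energies

A *graph energy* is a quadratic form $E(f)=\sum_{i<j}w_{ij}(f_i-f_j)^2$ with $w_{ij}=w_{ji}\ge0$. Any transition matrix $B$ with stationary distribution $\pi$ gives one:
$$\langle f,(I-B)f\rangle=\tfrac12\sum_{i,j}\pi_iB_{ij}(f_i-f_j)^2.\tag{2}$$
Conversely, suppose that a graph energy satisfies $E(f)\le2\|f\|^2$. Then $\sum_{j\ne i}w_{ij}=E(e_i)\le2\pi_i$. The off-diagonal entries $w_{ij}/(4\pi_i)$ therefore define a reversible transition matrix $Q^E$ with positive diagonal, and
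$$\langle f,(I-Q^E)f\rangle=E(f)/4.\tag{3}$$
This chain is ergodic if $E$ vanishes only on constants.

### 2.3 Basic properties

The proofs use the quantities
$$\mathcal H(f)=\langle f,M_{\rm add}^{-1}f\rangle,\qquad \mathcal H_0(f)=\mathcal H(f-\bar f),\qquad d(i,j)=\langle b_{ij},Mb_{ij}\rangle,$$
where $b_{ij}=e_i/\pi_i-e_j/\pi_j$, so that $\langle b_{ij},f\rangle=f_i-f_j$. The following facts are essentially standard (compare Mathias, 1992; Doyle & Steiner, 2011).

**Theorem 2.3.1.** *The matrix $M_{\rm add}$ is positive definite, and the following properties hold:*

1. *$2M_{\rm add}\succeq I+(1-\gamma^2)M^*M$, and likewise with $MM^*$.*
2. *$\varepsilon\|f\|^2\le\mathcal H(f)\le2\|f\|^2$ and $\mathcal H(f)=\mathcal H_0(f)+\varepsilon\bar f^2$.*
3. *$\mathcal H_0(f)=\max_g\{2\langle f,\tilde Lg\rangle-\langle g,\tilde Lg\rangle\}$.*
4. *$d(i,j)=T(i,j)+T(j,i)$ and $(f_i-f_j)^2\le d(i,j)\,\mathcal H_0(f)$.*
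5. *$|\langle b_{ij},Mb_{vw}\rangle|\le d(i,j)$ for all states $i,j,v,w$.*

*(Proof: see Appendix A.)*

## 3 Slow Feature Analysis

### 3.1 LFSFA on one-hot trajectories

For a one-hot input, a linear output is simply a function $y$ of the state. Seabrook and Wiskott (2024) proved that, for an ergodic chain and in the large data limit, the constraint matrix of LFSFA without centering is $\Pi$ and the objective matrix is $\Pi\sum_{\tau\le\tau_{\max}}\gamma^\tau(P^\tau)_{\rm add}$. This paper takes $\tau_{\max}=\infty$, so that the objective is
$$F_\gamma(y)=\langle y,M_{\rm add}\,y\rangle .$$
The outputs $y_0=\mathbf 1,y_1,\dots,y_{n-1}$ form an orthonormal eigenbasis of $M_{\rm add}$.

### 3.2 Two measures of agreement

The first measure concerns the objective. The *distortion* of $P$ is the infimum of $b/a$ over all reversible $Q$, all $\gamma'\in(0,1)$ and all $a,b>0$ such that
$$a\,F_\gamma(y)\le\langle y,(I-\gamma'Q)^{-1}y\rangle\le b\,F_\gamma(y)\quad\text{for every zero mean }y.\tag{4}$$
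The imitating chain may therefore connect any pair of states and use its own discount factor, and overall scale is ignored. Let $\mathcal D(n,\gamma)$ be the supremum of the distortion over ergodic chains with at most $n$ states, and let $\mathcal D(\gamma)=\sup_n\mathcal D(n,\gamma)$.

The second measure concerns the map of the environment that the outputs provide. Expanding $b_{ij}$ in the eigenbasis gives
$$d(i,j)=\sum_kF_\gamma(y_k)\,\big(y_k(i)-y_k(j)\big)^2 .$$
Thus $d$ is the squared distance between states when each output is weighted by its objective value. The same quantity for a chain $Q$ with discount factor $\gamma$ is denoted $d_Q$.

The usual choice $Q=P_{\rm add}$ does badly on both measures. For large $K$, consider the directed cycle with $\lfloor K\rfloor$ states. On its Fourier mode of frequency $\theta$, the matrices $M_{\rm add}$ and $(I-\gamma P_{\rm add})^{-1}$ have eigenvalues
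$$\frac12+\frac{1-\gamma^2}{2|1-\gamma e^{\mathrm i\theta}|^2}\qquad\text{and}\qquad\frac1{1-\gamma\cos\theta}.$$
Over the non-constant modes, the first stays of order $1$, while the second ranges from order $1$ to order $K^2$. The objective is thus distorted by a factor of order $K^2$, and the distance between opposite states by a factor of order $K$.

## 4 Results

### 4.1 Exact agreement

**Theorem 4.1.1.** *If $P$ is non-reversible and has zero diagonal, then $M_{\rm add}$ is not the SR matrix of any chain, for any discount factor. If $P$ is sufficiently close to a reversible transition matrix with positive entries, then $M_{\rm add}$ is the SR matrix of a reversible chain (proof: see Appendix A).*

### 4.2 Two reversible imitations

The first construction has an error that does not depend on the number of states.

**Theorem 4.2.1.** *Let $t=(1-\gamma^2)^{-1/2}$ and $\lambda=t/(1+t)$. The reversible chain*
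$$Q_\lambda=\lambda I+(1-\lambda)(1-\gamma\lambda)\sum_{k\ge1}(\gamma\lambda)^{k-1}(P^k)_{\rm add}$$
*satisfies*
$$M_{\rm add}\preceq(1+t\varepsilon)(I-\gamma Q_\lambda)^{-1}\preceq\Big(1+\frac2{\sqrt{1-\gamma^2}}\Big)M_{\rm add}$$
*(proof: see Appendix B.1).*

In words, $Q_\lambda$ mostly rests, and occasionally jumps forwards or backwards along a trajectory of $P$. The length of a jump is of the order of the square root of the horizon $1/(1-\gamma)$.

The second construction has an error that does not depend on the discount factor. It decomposes the probability flow into cycles and replaces each cycle by a star.

**Theorem 4.2.2.** *There is a graph energy $E^+$ whose weights satisfy $\sum_{i<j}w_{ij}\,d(i,j)\le16(n-1)$ and for which*
$$\mathcal H_0\le E^+\le16(n-1)\,\mathcal H_0$$
*(proof: see Appendix B.2).*

The weighted sum is the sum of the $n-1$ generalized eigenvalues of $(E^+,\mathcal H_0)$ on zero mean functions. These are all at least $1$, and their average is at most $16$. A large error is therefore confined to a few directions.

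### 4.3 The worst case

The following environment shows that the first construction has the best possible leading constant and the second the best possible order. An agent runs around a circular track with positions $x=1,\dots,\ell$, next to $q$ lamps with states $\chi_1,\dots,\chi_q\in\{\pm1\}$. It advances one position per step. Whenever it passes from $\ell$ to $1$, one uniformly chosen lamp is toggled. This *lamp track* has $\ell2^q$ states and a uniform stationary distribution.

**Theorem 4.3.1.** *For the lamp track with $\ell,q\ge2$, and with $\alpha>0$ defined by $\cosh\alpha=1/\gamma$,*
$$\mathcal H(\chi_k)\le\varepsilon+\frac{2\gamma}{\ell(q-1)},\qquad \mathcal H(\chi_1\cdots\chi_q)=\varepsilon+\frac{2\gamma}{\ell}\,\frac{\tanh(\alpha\ell/2)}{\tanh(\alpha/2)}$$
*(proof: see Appendix C).*

Each lamp changes at random times and is a slow feature. The product of all lamps changes sign on every lap, so its correlations at different lags cancel and LFSFA rates it as much faster. A reversible chain cannot reproduce this, because any transition that changes the product also changes a lamp. This leads to the main result.

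**Theorem 4.3.2.** *As $\gamma\to1$,*
$$\mathcal D(\gamma)=(1+o(1))\sqrt{\frac2{1-\gamma}} .$$
*Moreover, for all $n\ge2$ and $\gamma\in(0,1)$,*
$$\frac1{13}\min\Big\{n,\frac1{\sqrt{1-\gamma}}\Big\}\le\mathcal D(n,\gamma)\le16\min\Big\{n,\frac1{\sqrt{1-\gamma}}\Big\}$$
*(proof: see Appendix C).*

### 4.4 Distances between states

Distances can be reproduced much more accurately than the objective. One chain does this while also having the optimal order of distortion and keeping the original discount factor.

**Theorem 4.4.1.** *For every irreducible $P$ and every $\gamma$, there is a reversible ergodic chain $Q$ such that*
$$\tfrac45M_{\rm add}\preceq(I-\gamma Q)^{-1}\preceq128K\,M_{\rm add}$$
*and, for all states $i,j$,*
$$\tfrac45\,d(i,j)\le d_Q(i,j)\le128\log_2^2(2K)\,d(i,j)$$
*(proof: see Appendix D).*

By Theorem 2.3.1, $d_Q$ is the commute time of the reversible chain $\gamma Q+\varepsilon\mathbf 1\pi^T$, while $d$ tends to the commute time of $P$ as $\gamma\to1$. Hence, for every irreducible $P$, some reversible chain with the same stationary distribution has all commute times between $3/4$ and $129\log_2^2(2n)$ times those of $P$.

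## 5 Discussion

### 5.1 Key contributions

Although $M_{\rm add}$ is symmetric under time reversal, it can be far from everything that a reversible chain produces. This paper finds the worst case of that gap, with the exact leading constant in terms of the discount factor and up to constants for a given number of states. It also shows that pairwise distances reveal very little of the gap, since they can always be matched within a polylogarithmic factor.

### 5.2 Relation to prior work

#### 5.2.1 Conceptual relations

The matrix $M_{\rm add}$, its connection to LFSFA and the question answered in Section 4.1 are due to Seabrook and Wiskott (2024). The SR of $P_{\rm add}$ was studied by Keck et al. (2024).

Doyle and Steiner (2011) showed that commute times of a general chain are squared Euclidean distances and are at most those of $P_{\rm add}$. Gaudillière and Landim (2014) developed related variational principles. As Section 3.2 shows, comparison with $P_{\rm add}$ can lose a factor of order $n$, where Section 4.4 loses $O(\log^2n)$. Fitch (2018) symmetrizes directed graphs while preserving a different notion of resistance, defined through a Lyapunov equation.

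#### 5.2.2 Technical relations

The closest quantitative result concerns directed Laplacians. Let $\mathcal L=\Pi(I-P)$ and $\mathcal U=(\mathcal L+\mathcal L^T)/2$. As $\gamma\to1$, the form $\mathcal H_0$ tends to that of the *harmonic symmetrization* $\mathcal L^T\mathcal U^+\mathcal L$. Using a cycle decomposition, Cohen et al. (2016) proved that it dominates $\mathcal U$ with relative trace $O(n^2)$, so that $\mathcal U$ approximates it within a factor $O(n^2)$. Taking a subsequential limit in Theorem 4.2.2 gives an undirected Laplacian that approximates it within $16(n-1)$. The lamp track with $q=2$ shows that a factor $n/8$ can be necessary.

Several ingredients of the proofs come from elsewhere. The jumps of $Q_\lambda$ use the weighting of TD($\lambda$) (Sutton, 1988), which in operator theory is the Yosida approximation. The cycle weights in Appendix B.2 are the classical circulation weights (see Kalpazidou, 2006). The lamp track is modelled on the mod 2 homology covers of Arzhantseva et al. (2012). Summing symmetrized Schur complements while eliminating diagonally dominant sets, as in Appendix D.1, is an idea of Cohen et al. (2018), who used it to analyze a linear solver.

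### 5.3 Future perspectives

The factor $\log^2K$ in Theorem 4.4.1 is not shown to be necessary, and it remains open whether a constant suffices. In addition, the chains constructed here may jump between states that are not neighbours in the environment. The effect of restricting their range would be relevant to models with local learning rules.

## Appendix A: Basic properties

If $A=S+N$ with $S\succ0$ and $N^*=-N$, then $(A^{-1})_{\rm add}=A^{-1}S(A^*)^{-1}$. This gives the standard identity
$$\big((A^{-1})_{\rm add}\big)^{-1}=A^*S^{-1}A=S+N^*S^{-1}N.\tag{5}$$

**Proof of Theorem 2.3.1.** Let $g=Mu$. Since $\|Pg\|\le\|g\|$,
$$2\langle u,Mu\rangle=2\langle Lg,g\rangle=\|Lg\|^2+\|g\|^2-\gamma^2\|Pg\|^2\ge\|u\|^2+(1-\gamma^2)\|Mu\|^2.$$
The same calculation applies to $P^*$, which proves point 1.

It follows that $\frac12I\preceq M_{\rm add}\preceq\varepsilon^{-1}I$, the upper bound coming from the Neumann series. Together with $M_{\rm add}\mathbf 1=\varepsilon^{-1}\mathbf 1$, this gives point 2.

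Completing the square shows that $\mathcal H_0(f)$ is the maximum of $2\langle f,u\rangle-\langle u,Mu\rangle$ over zero mean $u$. Substituting $u=\tilde Lg$ and using (1) gives point 3.

The function $i\mapsto(M_{jj}-M_{ij})/\pi_j$ vanishes at $j$, and by (1) its image under $\tilde L$ equals $1$ away from $j$. These equations characterize $T(\cdot,j)$. Hence
$$\langle b_{ij},Mb_{vw}\rangle=[T(j,v)-T(i,v)]+[T(i,w)-T(j,w)].$$
Taking $(v,w)=(i,j)$ gives the formula in point 4, and the inequality there is Cauchy–Schwarz. By the triangle inequality for hitting times, the two brackets are at most $T(j,i)$ and $T(i,j)$. Exchanging $v$ and $w$ reverses the sign, which proves point 5. ∎

**Proof of Theorem 4.1.1.** Apply (5) to $A=L$. If $P$ has zero diagonal, then $\operatorname{tr}S=n$. If it is also non-reversible, then $N\ne0$, so $\operatorname{tr}M_{\rm add}^{-1}>n$. However, $\operatorname{tr}(I-\gamma'Q)\le n$ for every transition matrix $Q$.

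For the second claim, $Q=(I-M_{\rm add}^{-1})/\gamma$ is self-adjoint and has unit row sums. It depends continuously on $P$ and equals $P$ when $P$ is reversible. Its entries are therefore positive near a positive reversible matrix. ∎

## Appendix B: Reversible imitations

### B.1 Geometric jumps

**Proof of Theorem 4.2.1.** Since $I+tL=(1+t)(I-\gamma\lambda P)$ and $1+t\varepsilon=(1-\gamma\lambda)/(1-\lambda)$,
$$(1+t\varepsilon)(M+tI)^{-1}=(1-\gamma\lambda)\big[I-\gamma(1-\lambda)P(I-\gamma\lambda P)^{-1}\big].$$
The self-adjoint part of the right-hand side is $I-\gamma Q_\lambda$. Write $X=M_{\rm add}$ and $N=M-X$. Applying (5) to $M+tI$ gives
$$(1+t\varepsilon)(I-\gamma Q_\lambda)^{-1}=\big(((M+tI)^{-1})_{\rm add}\big)^{-1}=X+tI+N^*(X+tI)^{-1}N.\tag{6}$$
This lies between $X$ and $X+t(I+t^{-2}N^*N)$.

Now $M^*M+MM^*=2X^2+2N^*N$ and $t^{-2}=1-\gamma^2$. Averaging the two inequalities of Theorem 2.3.1(1) therefore gives $I+t^{-2}N^*N\preceq2X$. Hence (6) is at most $(1+2t)X$. ∎

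For later use, define for any $t>0$
$$J_t=(I+t\tilde L)^{-1},\qquad E_t(f)=\langle f,\tilde LJ_tf\rangle=t^{-1}\langle f,(I-J_t)f\rangle.$$
The matrix $J_t$ is a convex combination of powers of $\tilde P$, so $E_t$ is a graph energy by (2). On zero mean functions, $\tilde LJ_t=(M+tI)^{-1}$. The bounds on (6) thus give
$$E_t\le\mathcal H_0\ \text{ for all }t>0,\qquad E_t\ge\frac{\mathcal H_0}{1+2t}\ \text{ for }t=(1-\gamma^2)^{-1/2}.\tag{7}$$

### B.2 Cycles and stars

Two published results are needed. Give each spanning tree directed towards a root $i$ the product of $\tilde P$ over its edges as its weight.

* The total weight is proportional to $\pi_i$ (Markov chain tree theorem; see Anantharam & Tsoucas, 1989).
* If a tree is drawn in proportion to its weight, its path from $j$ to $i$ is distributed as the loop erasure of a $\tilde P$-trajectory started at $j$ and stopped at $i$ (Wilson, 1996).

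**Proof of Theorem 4.2.2.** *Step 1: a cycle decomposition.* Weight the edges by $c_{ij}=\pi_i\tilde P_{ij}$ instead. This multiplies the weight of each tree rooted at $i$ by $\prod_{k\ne i}\pi_k$, so the total weight $W$ no longer depends on the root.

For a directed simple cycle $C$ of length at least $2$, consider the edge sets that have one outgoing edge at each state and contain $C$ as their only cycle. Let $\omega_C$ be their total weight divided by $W$. Deleting an edge $(i,j)\in C$ maps these sets bijectively to the trees rooted at $i$ whose path from $j$ to $i$ is the rest of $C$.

For $i\ne j$, the numbers $\omega_C/c_{ij}$ therefore form a probability distribution on the cycles containing $(i,j)$. Denote its expectation by $\mathbb E_{ij}$. By Wilson's theorem, the random cycle can be realized so that all its states lie on a trajectory started at $j$ and stopped at $i$.

*Step 2: a centre for each cycle.* For $i\in C$, let $\rho_C(i)=\max_{v\in C}T(v,i)>0$. Choose a state $u_C\in C$ that minimizes $\rho_C$. Then, for every $i\in C$,
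$$d(i,u_C)=T(i,u_C)+T(u_C,i)\le\rho_C(u_C)+\rho_C(i)\le2\rho_C(i).\tag{8}$$
Along a trajectory started at $j$ and stopped at $i$, the function $T(\cdot,i)$ is a non-negative supermartingale. It therefore exceeds $s^2$ with probability at most $T(j,i)/s^2$, and
$$\mathbb E_{ij}\sqrt{\rho_C(i)}\le\int_0^\infty\min\{1,T(j,i)/s^2\}\,ds=2\sqrt{T(j,i)}.\tag{9}$$

*Step 3: the energy.* The differences $g_i-g_j$ sum to zero around each cycle. Hence
$$\langle f,\tilde Lg\rangle=\sum_C\omega_C\sum_{(i,j)\in C}(f_i-f_{u_C})(g_i-g_j)=\sum_{i\ne j}c_{ij}\,a_{ij}\,(g_i-g_j),$$
where $a_{ij}=\mathbb E_{ij}[f_i-f_{u_C}]$. Also $\langle g,\tilde Lg\rangle=\frac12\sum c_{ij}(g_i-g_j)^2$, and $2az-z^2/2\le2a^2$ for all real $a,z$. Theorem 2.3.1(3) and Cauchy–Schwarz now give
$$\mathcal H_0(f)\le2\sum_{i\ne j}c_{ij}a_{ij}^2\le2\sum_{i\ne j}c_{ij}\,\mathbb E_{ij}\Big[\sqrt{\rho_C(i)}\Big]\,\mathbb E_{ij}\bigg[\frac{(f_i-f_{u_C})^2}{\sqrt{\rho_C(i)}}\bigg]=:E^+(f).$$
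The right-hand side is a graph energy.

*Step 4: the upper bound.* Replace each $(f_i-f_{u_C})^2$ by $d(i,u_C)$ and apply (8) and (9). The weights of $E^+$ then satisfy
$$\sum_{i<j}w_{ij}\,d(i,j)\le4\sum_{i\ne j}c_{ij}\Big(\mathbb E_{ij}\sqrt{\rho_C(i)}\Big)^2\le16\sum_{i,j}c_{ij}T(j,i)=16(n-1).$$
The last equality is the mean return time formula $1+\sum_j\tilde P_{ij}T(j,i)=1/\pi_i$. Finally, Theorem 2.3.1(4) gives $E^+\le16(n-1)\mathcal H_0$. ∎

## Appendix C: The worst case

**Proof of Theorem 4.3.1.** Write $U=L_{\rm add}$ and $N=L-U$. By (5),
$$\mathcal H(f)=\langle f,Lf\rangle+\langle Nf,U^{-1}Nf\rangle.$$
For a set $S$ of lamps, let $\chi_S=\prod_{k\in S}\chi_k$ and $r=1-2|S|/q$. Let $V_S$ be the space of functions $\chi_S\psi_x$, where $\psi$ depends only on the position. These spaces form an orthogonal decomposition. On $V_S$ the inner product is $\ell^{-1}\sum_x\psi_x\psi'_x$, and
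$$P\psi=(\psi_2,\dots,\psi_\ell,r\psi_1),\qquad P^*\psi=(r\psi_\ell,\psi_1,\dots,\psi_{\ell-1}).$$
In particular, $V_S$ is invariant under $U$ and $N$, and in these coordinates
$$\langle\chi_S,L\chi_S\rangle=\varepsilon+\frac{\gamma(1-r)}\ell,\qquad N\chi_S=\frac{\gamma(1-r)}2(e_\ell-e_1).\tag{10}$$

*One lamp.* Here $1-r=2/q$. For $g=\chi_k\psi$, keep in (2) only the transitions from $\ell$ to $1$ that leave lamp $k$ unchanged. This gives
$$\langle g,Ug\rangle\ge\frac{\gamma}{2\ell}\Big(1-\frac1q\Big)(\psi_\ell-\psi_1)^2,\qquad\text{while}\qquad\langle g,N\chi_k\rangle=\frac\gamma{q\ell}(\psi_\ell-\psi_1).$$
Therefore
$$\langle N\chi_k,U^{-1}N\chi_k\rangle=\max_{g}\frac{\langle g,N\chi_k\rangle^2}{\langle g,Ug\rangle}\le\frac{2\gamma}{\ell q(q-1)}.$$
Adding $\varepsilon+2\gamma/(\ell q)$ proves the first claim.

*All lamps.* Here $r=-1$. Take $\psi_x=\sinh\big(\alpha(x-\frac{\ell+1}2)\big)$, defined for all integers $x$. Then $\psi_{x-1}+\psi_{x+1}=2\psi_x/\gamma$ and $\psi_{\ell+1-x}=-\psi_x$. It follows that $U\psi$ vanishes at the interior positions, and that
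$$U\psi=\frac\gamma2(\psi_{\ell+1}-\psi_\ell)(e_\ell-e_1)=\frac12(\psi_{\ell+1}-\psi_\ell)\,N\chi_S .$$
Since $\langle N\chi_S,\psi\rangle=2\gamma\psi_\ell/\ell$, equation (10) yields
$$\mathcal H(\chi_S)=\varepsilon+\frac{2\gamma}\ell+\frac{4\gamma\psi_\ell}{\ell(\psi_{\ell+1}-\psi_\ell)}=\varepsilon+\frac{2\gamma}\ell\,\frac{\psi_{\ell+1}+\psi_\ell}{\psi_{\ell+1}-\psi_\ell}.$$
The last quotient equals $\tanh(\alpha\ell/2)/\tanh(\alpha/2)$. ∎

**Proof of Theorem 4.3.2.** *Upper bounds.* Theorem 4.2.1 gives $\mathcal D(\gamma)\le1+2/\sqrt{1-\gamma^2}$. This is $(1+o(1))\sqrt{2/\varepsilon}$ and is always at most $3\varepsilon^{-1/2}$.

Next, $E=E^+/(16(n-1))$ satisfies $E(f)\le\mathcal H_0(f)\le2\|f\|^2$, so $Q^E$ is defined. Using it in (4) and letting $\gamma'\to1$ gives $\mathcal D(n,\gamma)\le16(n-1)$, by (3) and Theorem 4.2.2.

*Lower bounds.* Suppose that (4) holds for the lamp track, and set $\mathcal G(f)=\langle f,(I-\gamma'Q)f\rangle$. Both matrices in (4) preserve the zero mean subspace. Inverting them there gives $\mathcal H/b\le\mathcal G\le\mathcal H/a$.

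Let $\chi=\chi_1\cdots\chi_q$. If $\chi$ differs between two states, then so does some $\chi_k$, by the same amount. Since $\mathcal G$ is $(1-\gamma')\|f\|^2$ plus a graph energy, it follows that $\mathcal G(\chi)\le\sum_k\mathcal G(\chi_k)$. All these functions have zero mean, so Theorem 4.3.1 gives
$$\frac ba\ge\frac{\mathcal H(\chi)}{\sum_k\mathcal H(\chi_k)}\ge\frac{\tanh(\alpha\ell/2)}{\tanh(\alpha/2)}\Big(\frac q{q-1}+\frac{q\varepsilon\ell}{2\gamma}\Big)^{-1}.\tag{11}$$
The lamp track is periodic. However, the first inequality in (11) also holds for the ergodic chains $(1-\eta)P+\eta I$, and $\mathcal H$ is continuous as $\eta\to0$. The right-hand side of (11) is therefore a lower bound on $\mathcal D(\ell2^q,\gamma)$.

As $\gamma\to1$, one has $\alpha\sim\sqrt{2\varepsilon}$. With $\ell=\lceil\varepsilon^{-2/3}\rceil$ and $q=\lceil\varepsilon^{-1/6}\rceil$, both $\tanh(\alpha\ell/2)$ and the bracket tend to $1$. The bound is then $(1+o(1))\sqrt{2/\varepsilon}$.

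For the remaining claim, assume $K\ge8$, since the distortion is always at least $1$. Take $q=2$ and $\ell=\lfloor K/4\rfloor\ge K/6$, so that there are $4\ell\le n$ states. From $\varepsilon\le K^{-2}$ one obtains $\alpha\le\sinh\alpha=\sqrt{1-\gamma^2}/\gamma\le2/K$, and so $\alpha\ell/2\le1/4$. The quotient of hyperbolic tangents is thus at least $0.97\ell$, and the bracket is at most $2.04$. Hence (11) is at least $K/13$. ∎

## Appendix D: Distances between states

The main step is to find a graph energy $E''$ such that
$$E''\le\mathcal H_0,\qquad(f_i-f_j)^2\le16\log_2^2(2K)\,d(i,j)\,E''(f)\quad\text{for all }f,i,j.\tag{12}$$
In both constructions below, $E''$ is independent of $i$ and $j$. The abbreviations $b=b_{ij}$ and $d=d(i,j)$ are used.

### D.1 The case $K=n$

For a non-empty set of states $Z$, let $(\Phi_Zf)_i$ be the expected value of $f$ at the first visit to $Z$ of a $\tilde P$-trajectory started at $i$, counting time $0$. For $v,w\in Z$, let $c^Z_{vw}$ be $\pi_v$ times the probability that the first return to $Z$ from $v$ occurs at $w$. The restriction of $\pi$ is stationary for these returns, so both the row and column sums of $c^Z$ are $\pi_v$.

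By conditioning on the first step, $\tilde L\Phi_Zf$ vanishes outside $Z$, and
$$\pi_v(\tilde L\Phi_Zf)_v=\sum_wc^Z_{vw}(f_v-f_w)\qquad(v\in Z).\tag{13}$$
Consequently, both $\langle f,\tilde L\Phi_Zf\rangle$ and $\langle\Phi_Zf,\tilde L\Phi_Zf\rangle$ equal the graph energy
$$E_Z(f)=\tfrac12\sum_{v,w}c^Z_{vw}(f_v-f_w)^2.$$
Taking $g=\Phi_Zf$ in Theorem 2.3.1(3) shows that $E_Z\le\mathcal H_0$.

Now let $|Z|\ge2$ and $\delta_v=\sum_{w\ne v}c^Z_{vw}=\sum_{w\ne v}c^Z_{wv}>0$. Split $Z$ by a maximum cut for the weights $(c^Z_{vw}+c^Z_{wv})/2$. Each $v$ has weight at least $\delta_v/2$ across this cut, since otherwise moving it would enlarge the cut. Let $Z'$ be a side with $1\le|Z'|\le|Z|/2$, and set
$$g=\Phi_Zf-\Phi_{Z'}f,\qquad A=\sum_{v\in Z}\delta_vg_v^2.$$
Then $g=\Phi_Zg$, and $g$ vanishes on $Z'$, which contains the support of $\tilde L\Phi_{Z'}f$. By the cut property, (13) and Cauchy–Schwarz,
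$$\tfrac12A\le E_Z(g)=\langle g,\tilde L\Phi_Zf\rangle=\sum_{v\ne w}c^Z_{vw}\,g_v(f_v-f_w)\le\sqrt{2A\,E_Z(f)}.$$
Hence $A\le8E_Z(f)$.

Next, $g_i-g_j=\sum_{v\in Z}\nu_vg_v$, where $\nu_v=\langle b,\Phi_Ze_v\rangle$. Since $\nu$ is a difference of two probability vectors, $\sum_v|\nu_v|\le2$. By (13), $\tilde L\Phi_Ze_v=\sum_{w\ne v}c^Z_{wv}b_{vw}$. Equation (1) and Theorem 2.3.1(5) therefore give
$$|\nu_v|=|\langle b,M\tilde L\Phi_Ze_v\rangle|\le\delta_v\,d.$$
Combining these estimates,
$$(g_i-g_j)^2\le A\sum_v\frac{\nu_v^2}{\delta_v}\le2d\,A\le16\,d\,E_Z(f).$$

Start from the full state space $Z_0$ and set $Z_{k+1}=Z_k'$ until $Z_m$ is a single state. Then $m\le\log_2n$, $\Phi_{Z_0}f=f$, and $\Phi_{Z_m}f$ is constant. Let $E''$ be the average of $E_{Z_0},\dots,E_{Z_{m-1}}$. Telescoping and Cauchy–Schwarz give $(f_i-f_j)^2\le16m^2d\,E''(f)$, which proves (12).

### D.2 The case $K=\varepsilon^{-1/2}$

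Use $J_t$ and $E_t$ from Appendix B.1, and put $z_t=\tilde LJ_tf$. Since $f=J_tf+tz_t$,
$$E_t(f)=\langle J_tf,\tilde LJ_tf\rangle+t\|z_t\|^2\ge t\|z_t\|^2.\tag{14}$$
Let $m=1+\lceil\log_2(1/\varepsilon)\rceil\ge2$ and $t_*=2^{m-1}\ge1/\varepsilon$, and let $u=M^*b$. The identities
$$f-J_1f=z_1,\qquad(J_{t/2}-J_t)f=\tfrac t2J_{t/2}z_t,\qquad J_{t_*}f-\bar f=Mz_{t_*}$$
give
$$f_i-f_j=\langle b,z_1\rangle+\sum_{t=2,4,\dots,t_*}\big\langle\tfrac t2J_{t/2}^*b,z_t\big\rangle+\langle u,z_{t_*}\rangle.\tag{15}$$

The three kinds of coefficient are bounded as follows.

Firstly, $\|b\|^2\le2d$, because $M_{\rm add}\succeq\frac12I$.

Secondly, $d=\langle u,L^*u\rangle\ge\varepsilon\|u\|^2$, so that $\|u\|^2\le t_*d$.

Thirdly, $b=\tilde L^*u$, so that $h:=\frac t2J_{t/2}^*b=u-J_{t/2}^*u$. Theorem 2.3.1(5) says that $|u_v-u_w|\le d$ for all $v,w$. As $J_{t/2}^*$ is a transition matrix, $|h_v|\le d$. As it preserves $\pi$, also $\sum_v\pi_v|h_v|\le\frac t2\sum_v\pi_v|b_v|\le t$. Hence $\|h\|^2\le t\,d$.

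Inserting these bounds and (14) into (15) yields
$$|f_i-f_j|\le2\sqrt d\sum_{t=1,2,4,\dots,t_*}\sqrt{E_t(f)}.$$
Let $E''$ be the average of these $m$ energies. Then $E''\le\mathcal H_0$ by (7), and $(f_i-f_j)^2\le4m^2d\,E''(f)$. Since $m\le2\log_2(2K)$, this proves (12).

### D.3 A single chain

**Proof of Theorem 4.4.1.** There is a graph energy $E'$ with $\mathcal H_0/(16K)\le E'\le\mathcal H_0$. If $K=n$, take $E^+/(16(n-1))$, and otherwise use (7). Set $E=(E'+E'')/2$ and $Q=Q^E$, which is reversible and ergodic. By (3),
$$\mathcal G(f):=\langle f,(I-\gamma Q)f\rangle=\varepsilon\|f\|^2+\tfrac\gamma4E(f).$$
Theorem 2.3.1(2) gives $\mathcal G\le\frac54\mathcal H$. It also gives $E(f)\le2\|f-\bar f\|^2$, and therefore
$$\mathcal G(f)\ge\varepsilon\bar f^2+\tfrac14E(f)=\varepsilon\bar f^2+\tfrac18\big(E'(f)+E''(f)\big)\ge\frac{\mathcal H(f)}{128K}.$$
Inverting the two bounds on $\mathcal G$ proves the matrix inequalities, and evaluating the first at $b_{ij}$ gives $d_Q\ge\frac45d$. Finally, $d_Q(i,j)=\max_{f\ne0}(f_i-f_j)^2/\mathcal G(f)$. Since $\mathcal G\ge E''/8$, the upper bound on $d_Q$ follows from (12). ∎
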